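\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Norm}{\mathcal N}
\newcommand{\Fam}{\mathcal F}
\newcommand{\Qfam}{\mathcal Q}
\newcommand{\V}{\mathcal V}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\IW}{\operatorname{IW}}
\newcommand{\IG}{\operatorname{IG}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lmin}{\lambda_{\min}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem*{assT}{Assumption (T)}
\newtheorem*{assB}{Assumption (B)}

\title{\bfseries Community Selection in Graph-Guided Bayesian Factor Analysis:
A Short Proof for Fixed and Growing Dimension}
\author{Claude}
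\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-guided Bayesian factor analysis groups variables into communities by a forward search that
ends when the evidence lower bound first falls. \citet{fan} proved that this search finds the true
communities and estimates the covariance at a nearly parametric rate. Their argument combines
R\'enyi and PAC-Bayes bounds with asymptotic expansions, and it needs a second set of lemmas when
the dimension grows. We give one short proof for both regimes. The data enter through a single
chi-square tail bound. The data-processing inequality reduces each variational distribution to its
mean, and a contrast of at most four variables excludes every wrong partition, whatever its number
of communities. The proof works under a weaker condition on the biases, and it also bounds the
error of the posterior mean in growing dimension.
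\end{abstract}

\section{Introduction}
\label{sec:intro}

In omics and imaging studies, the measured variables often fall into groups that rise and fall
together, and a model with one factor per group is a natural summary of their covariance. The
groups and their number are usually unknown. The graph-guided Bayesian factor analysis of
\citet{fan}, hereafter FLYC, chooses both from the data. It takes candidate partitions from the
correlation graph, scores each by the evidence lower bound (ELBO) of a fractional variational
posterior, and adds communities until the best score falls.

The main theorem of FLYC says that this search returns the true partition with probability tending
to one. A companion theorem gives the rate of the covariance estimate. The proofs adapt the
early-stopping theory of \citet{ohn} and pass through twelve lemmas and three general theorems on
stopping and risk. Four more lemmas allow the number of variables to grow. We know of no other
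proof.

General results on ELBO selection do not cover this problem. \citet{cherief} bounds the risk of
the selected model, which does not identify that model. \citet{zhang} show that the ELBO and BIC
asymptotically agree in regular models whose prior density is positive at the best-fitting
parameter. Here a candidate with too many communities can match the truth only on the boundary of
its parameter space, where the prior density vanishes. The prior is thus non-local in the sense of
\citet{johnson}. Our argument is closest in outline to consistency proofs for penalized
likelihood, which compare models through their Kullback--Leibler (KL) biases
\citep{nishii,nguyen}.

The proof makes three simplifications. First, one uniform bound on the log-likelihood serves for
stopping, selection and estimation, and everything after it is deterministic. Second, the
variational family is handled through first moments, with no Taylor or Stirling expansion. Third,
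one inequality rules out candidates with too few communities, too many, or the wrong ones. None of
these steps depends on the number of variables.

Section~\ref{sec:methods} describes the search and states the theorems. Section~\ref{sec:theory}
presents the argument and compares it with the original, and Section~\ref{sec:discussion} discusses
its scope. All proofs are in Appendix~\ref{app:proofs}; they use no result of FLYC.

\section{Methods}
\label{sec:methods}

\subsection{Setting and notation}
\label{sec:setting}

We work in the setting of Appendix~B.2 of FLYC.

\paragraph{Data and models.}
The observations $x_1,\ldots,x_n$ are independent draws from $\Norm_p(0,\Omega_*)$. A partition
$\rho$ divides the $p$ variables into $K\ge0$ communities $\V_1,\ldots,\V_K$ of size at least two
and a background $\V_0$. The numbering of the communities is immaterial. Let $A$ be the
$p\times K$ membership matrix, let $p_h=|\V_h|$, and let $I_h$ be the diagonal indicator matrix of
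$\V_h$. A parameter $\theta=(\Phi,v)$, with $\Phi\succ0$ and $v_0,\ldots,v_K>0$, gives the covariance
\[
  \Omega=\Omega_\rho(\theta)=A\Phi A^\top+D,\qquad D=\sum_{h=0}^Kv_hI_h .
\]
If $K=0$, we omit the terms in $\Phi$ and set $\lmin(\Phi)=\infty$.

\paragraph{Prior and variational family.}
The prior is $\Pi=\IW_K(\nu_K,cI)\otimes\bigotimes_h\IG(a,b)$, with $\nu_K>K-1$ and $a,b,c>0$. Given
a learning rate $\alpha\in(0,1)$, the members of the variational family $\Qfam(\rho)$ are
\[
  Q=\IW_K(\nu_K+\alpha n,\Psi)\otimes\bigotimes_h\IG(a+\alpha np_h/2,\beta_h),
  \qquad\Psi\succ0,\quad\beta_h>0 .
\]
If the background is empty, the optimal factor for $v_0$ is its prior, and we drop $v_0$.

\paragraph{ELBO and search.}
Put $S=n^{-1}\sum_ix_ix_i^\top$ and $\ell(\Omega)=\frac12\{\log|\Omega|+\tr(\Omega^{-1}S)\}$. The
ELBO of $\rho$ equals a term common to all partitions minus the \emph{deficit}
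\begin{equation}\label{eq:deficit}
  \Gamma(\rho)=\min_{Q\in\Qfam(\rho)}
  \bigl[\alpha n\,\E_Q\{\ell(\Omega)-\ell(\Omega_*)\}+\KL(Q\Vert\Pi)\bigr].
\end{equation}
As in FLYC, the minimum is taken to be attained, and $Q_\rho$ denotes a minimizer. We are given
finitely many non-random paths, each a list of disjoint communities. The first $K$ communities of a
path define a candidate partition, and $\Fam_K$ is the set of these candidates. The search computes
$\Gamma_K=\min_{\rho\in\Fam_K}\Gamma(\rho)$ for $K=0,1,\ldots$ until $\Gamma_K>\Gamma_{K-1}$ or the
paths end. It returns the visited candidate $\widehat\rho$ of smallest deficit, its number of
communities $\widehat K$, and $\widehat Q=Q_{\widehat\rho}$.

\paragraph{Errors and biases.}
The KL divergence from $\Norm(0,\Sigma_1)$ to $\Norm(0,\Sigma_2)$ is
$\kl(\Sigma_1,\Sigma_2)=\frac12\{\tr(\Sigma_2^{-1}\Sigma_1-I)-\log|\Sigma_2^{-1}\Sigma_1|\}$. The
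risk, the relative error and the bias at size $K$ are
\[
  R(\Omega)=\kl(\Omega_*,\Omega),\qquad
  \Delta(\Omega)=\Vert\Omega_*^{-1/2}\Omega\,\Omega_*^{-1/2}-I\Vert_F,\qquad
  \mu_K=\min_{\rho\in\Fam_K}\inf_\theta R(\Omega_\rho(\theta)).
\]
We call $\theta$ \emph{$L$-bounded} if the $v_h$ and the eigenvalues of $\Phi$ lie in $[1/L,L]$.

\subsection{Theoretical guarantees}
\label{sec:guarantees}

\begin{assT}[True model and candidates]
We have $\Omega_*=\Omega_{\rho_*}(\theta_*)$, where $\rho_*\in\Fam_{K_*}$, $K_*\ge1$ and
$\theta_*=(\Phi_*,v_*)$. The prior, $\alpha$, $K_*$ and $\theta_*$ are fixed. The dimension,
$\rho_*$ and the paths may vary with $n$, provided that the number of paths is bounded and
$\log p=o(n^{1/3})$.
\end{assT}

\begin{assB}[Decrease of the bias]
There are fixed $q\in(0,1)$ and $L\ge1$ such that, for each $1\le K<K_*$, some $\rho_K\in\Fam_K$ and
some $L$-bounded $\theta_K$ satisfy $R(\Omega_{\rho_K}(\theta_K))\le q\,\mu_{K-1}$.
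\end{assB}

When $p$, $\rho_*$ and the paths are fixed, (B) holds as soon as
\begin{equation}\label{eq:strict}
  \mu_0>\mu_1>\cdots>\mu_{K_*-1}.
\end{equation}
Indeed, we may then pick each $(\rho_K,\theta_K)$ with risk below $\mu_{K-1}$, and take $q$ and $L$
to suit these finitely many choices.

Throughout, $C$ is a positive constant whose value may change at each occurrence, and $n$ is
sufficiently large. Both $C$ and the threshold for $n$ depend only on the quantities declared fixed
and on the bound for the number of paths. They never depend on $p$.

\begin{theorem}[Selection]\label{thm:selection}
Assume (T) and (B). With probability at least $1-C/n^2$, the search stops at $K_*+1$, or at $K_*$
if no path is longer, and it returns $\widehat K=K_*$ and $\widehat\rho=\rho_*$.
\end{theorem}

\begin{theorem}[Estimation]\label{thm:estimation}
Assume (T) and (B), and let $\varepsilon_n=\{\log(np)/n\}^{1/2}$ and
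$\widehat\Omega=\E_{\widehat Q}\Omega$. With probability at least $1-C/n^2$,
\[
  \Delta(\widehat\Omega)\le C\varepsilon_n
  \qquad\text{and}\qquad
  \widehat Q\{\Delta(\Omega)>M\varepsilon_n\}\le C(M^{-2}+\varepsilon_n^2)\quad\text{for all }M>0 .
\]
\end{theorem}

These statements contain Theorems~1 and~2 of FLYC. Those theorems assume (T) with $p$, $\rho_*$ and
the paths fixed, together with the condition
\[
  \text{(W)}\qquad m_{K-1}>\mu_K\quad\text{for }1\le K<K_* .
\]
Here $m_K$ is defined like $\mu_K$, with $\KL(P\Vert P')$ replaced by the R\'enyi divergence
$-\alpha^{-1}\log\E_P(dP'/dP)^\alpha$. Jensen's inequality gives $m_K\le\mu_K$, so (W)
implies~\eqref{eq:strict} and hence (B).

They also contain the selection and contraction results in Appendix~D of FLYC. The assumptions
(E$'$), (F$'$) and (D) there imply (T). Part~(i) of (W$'$) is (B) with the smaller number $m_{K-1}$
in place of $\mu_{K-1}$, and part~(ii) is not needed. In both regimes the rate in FLYC is of order
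$\varepsilon_n$, and their bound on the probability of a wrong selection is of order $1/n$.

\section{Theory for the search}
\label{sec:theory}

\subsection{Overview of the argument}

We first replace the log-likelihood ratio in~\eqref{eq:deficit} by the risk $R$. The deficit then
behaves like the minimum of $\alpha n\,\E_QR+\KL(Q\Vert\Pi)$. For the true partition, the member of
the family with mean $\theta_*$ makes this at most $C\log(np)$.

For any other partition, write $\lambda=\lmin(\Phi)$. The risk term is at least of order
$n\min(\lambda^2,1)$, and the prior term is at least of order $1/\lambda$. No value of $\lambda$
makes both smaller than $n^{1/3}$. The true partition therefore beats every other candidate, and
(B) is needed only to ensure that the search reaches it.

\subsection{Lemmas}
\label{sec:lemmas}

From now on we assume (T) and consider only candidates with $K\le K_*+1$. The first lemma compares
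the risk with two matrix errors. Let $B(\Omega)=\Omega_*^{1/2}\Omega^{-1}\Omega_*^{1/2}-I$.

\begin{lemma}[Risk and matrix errors]\label{lem:errors}
For every $\Omega\succ0$, we have $\Vert B\Vert_F\le2\sqrt{2R}+2R$ and $\min(\Delta^2,1)\le72R$.
\end{lemma}

The next lemma is the only one that involves the data.

\begin{lemma}[The likelihood follows the risk]\label{lem:noise}
Fix $\eta\in(0,1)$. On an event $\mathcal E$ of probability at least $1-C/n^2$, every candidate
$\rho$ and every $\Omega=\Omega_\rho(\theta)$ satisfy
\[
  |\ell(\Omega)-\ell(\Omega_*)-R(\Omega)|\le\eta R(\Omega)+C\frac{\log n}n .
\]
\end{lemma}

The following two lemmas control the two terms of the deficit.

\begin{lemma}[The average risk is close to the risk of the mean]\label{lem:mean}
For every $Q\in\Qfam(\rho)$, with $\bar\Omega=\E_Q\Omega$,
\[
  -\frac Cn\le\E_QR(\Omega)-R(\bar\Omega)\le\frac Cn\{1+R(\bar\Omega)\}.
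\]
\end{lemma}

\begin{lemma}[Cost of the prior]\label{lem:prior}
Every $Q\in\Qfam(\rho)$ satisfies $\KL(Q\Vert\Pi)\ge\frac c4\E_Q\tr(\Phi^{-1})-C$. If $\E_Q\theta$
is $L$-bounded for a fixed $L$, then also $\KL(Q\Vert\Pi)\le C\log(np)$.
\end{lemma}

The last lemma shows that a wrong partition can approach the truth only through a nearly singular
factor covariance.

\begin{lemma}[Separation of partitions]\label{lem:separation}
If $\rho\ne\rho_*$, then $\min\{\lmin(\Phi)^2,1\}\le C\,R(\Omega_\rho(\theta))$ for every $\theta$.
\end{lemma}

\subsection{Bounds on the deficit}

Together the lemmas give three bounds, from which both theorems follow.

\begin{proposition}[Bounds on the deficit]\label{prop:deficit}
Fix $\eta\in(0,1)$ and $L\ge1$. On $\mathcal E$, every candidate $\rho$ satisfies
\begin{enumerate}[label=(\alph*),nosep]
\item $\Gamma(\rho)\le(1+2\eta)\alpha n\,R(\Omega_\rho(\theta))+C\log(np)$ for every $L$-bounded
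$\theta$;
\item $\Gamma(\rho)\ge(1-\eta)\alpha n\,\E_{Q_\rho}R(\Omega)-C\log n$;
\item $\Gamma(\rho)\ge n^{1/3}/C$ if $\rho\ne\rho_*$.
\end{enumerate}
\end{proposition}

Parts (a) and (b) involve the same divergence. This is why (B) can replace (W).

\subsection{Relation to FLYC}
\label{sec:relation}

Several ideas come from FLYC: the deficit, its evaluation at a member of the family with a
prescribed mean, the splitting of the log-likelihood ratio into the risk and a term linear in $S$,
and the balance between risk and prior that produces $n^{1/3}$. They also prove inequalities of the
kind in Lemma~\ref{lem:errors}. Four steps are different.

First, FLYC treat the randomness three times: by a R\'enyi moment bound for the lower estimate, a
quadratic-form bound for the upper estimate, and a PAC-Bayes bound for the risk.
Lemma~\ref{lem:noise} replaces all three. It is free of the dimension because the inverse of a
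block covariance matrix has the same block form, a familiar fact \citep[e.g.,][]{archakov}.

Second, FLYC bound the average risk by Taylor and resolvent expansions with fourth moments of the
inverse-Wishart law. They redo this calculation in growing dimension, and they use a separate
variance calculation for the posterior mean. Lemma~\ref{lem:mean} does all three jobs. It compares
covariances before the factors and residuals are added together, where first moments suffice.

Third, FLYC evaluate $\KL(Q\Vert\Pi)$ by expanding multivariate gamma and digamma functions. Only
its order matters, and Lemma~\ref{lem:prior} obtains this from the prior mass of a small ball, a
standard device \citep{ghosal,alquier}.

Finally, FLYC classify the exact representations of $\Omega_*$, reach them by a limiting argument,
and treat candidates with zero and positive bias separately. Lemma~\ref{lem:separation} needs none
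of this. Its four-variable contrast is the one behind the separation inequality (1.8) in the arXiv
version of \citet{bunea}. We apply it symmetrically to two partitions and allow a background.

\section{Discussion}
\label{sec:discussion}

In fixed dimension, condition~\eqref{eq:strict} is sharp apart from ties. Since $\eta$ and $L$ are
arbitrary, Proposition~\ref{prop:deficit}(a) and (b) give $\Gamma_K/(\alpha n)\to\mu_K$ in
probability. If $\mu_K>\mu_{K-1}$ for some $K<K_*$, the search therefore stops before $K_*$ with
probability tending to one.

The weaker condition matters for large communities. FLYC consider two independent communities of
equal size, with unit variances and within-community correlation $1/2$, which a single path adds in
turn. They show that (W) fails for size $500$ and $\alpha=0.02$. In this example $\mu_0=R(I)$, and
the parameter $(\Phi,v_1,v_0)=(1/2,1/2,1)$ fits the first community exactly and halves this risk.
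Hence (B) holds with $q=1/2$ and $L=2$, for every size and every $\alpha$.

The learning rate may also depend on the data. The event $\mathcal E$ does not involve $\alpha$, and
the proofs use $\alpha$ only through $n/C\le\alpha n\le n$. Both theorems thus hold simultaneously
for all $\alpha\in[\alpha_{\min},1]$, for any fixed $\alpha_{\min}>0$.

We have not tracked the coefficient of $\log n$ in the risk, which FLYC give explicitly and which
the two theorems do not need. Nor do we reprove their supplementary bounds for an arbitrary or
misspecified truth (their Appendices~B.4 and~B.6). As in their theorems, the data are not
standardized, the paths are non-random, and the ELBO is maximized exactly.

\appendix

\section{Proofs}
\label{app:proofs}

Besides elementary matrix algebra, we use two textbook facts. The first is the data-processing
inequality: applying the same measurable map to two laws cannot increase their KL divergence
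\citep{kullback}. The second concerns the law $\IW_k(\nu,\Psi)$ \citep[Chapter~3]{gupta}. Up to a
factor that depends only on $k$ and $\nu$, its density is
\begin{equation}\label{eq:density}
  |\Psi|^{\nu/2}\,|G|^{-(\nu+k+1)/2}\exp\{-\tr(\Psi G^{-1})/2\},
\end{equation}
and for $\nu>k+1$,
\begin{equation}\label{eq:moments}
  \E G=\frac{\Psi}{\nu-k-1},\qquad\E G^{-1}=\nu\Psi^{-1}.
\end{equation}
These formulas cover the residual variances too, because $\IG(a,b)=\IW_1(2a,2b)$.

\subsection{Proof of Lemma~\ref*{lem:errors}}

\begin{proof}
Let $y_j>0$ be the eigenvalues of $I+B$, and put $s_j=\sqrt{y_j}-1$. Then $y_j-1=2s_j+s_j^2$ and
$\log y_j\le2s_j$, so
\[
  2R=\sum_j(y_j-1-\log y_j)\ge\Vert s\Vert^2,
  \qquad\Vert B\Vert_F\le2\Vert s\Vert+\Vert s\Vert^2 .
\]
This gives the first claim. The second is trivial if $R>1/8$. Otherwise $|s_j|\le1/2$, so
$|y_j^{-1}-1|=|s_j|(2+s_j)/(1+s_j)^2\le6|s_j|$, and $\Delta^2=\sum_j(y_j^{-1}-1)^2\le72R$.
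\end{proof}

\subsection{Proof of Lemma~\ref*{lem:noise}}

\begin{proof}
With $Z=\Omega_*^{-1/2}S\,\Omega_*^{-1/2}-I$, the definitions give
$\ell(\Omega)-\ell(\Omega_*)-R(\Omega)=\frac12\tr(BZ)$. Since
$D^{-1}A=A\diag(v_1^{-1},\ldots,v_K^{-1})$, the Woodbury identity gives
\[
  \Omega^{-1}=D^{-1}-D^{-1}A(\Phi^{-1}+A^\top D^{-1}A)^{-1}A^\top D^{-1}
  =\sum_hv_h^{-1}I_h-ANA^\top
\]
for a symmetric $K\times K$ matrix $N$. As $\theta$ varies, $B$ therefore stays in a non-random
linear space of symmetric matrices of dimension at most $C$. For each candidate, choose a
Frobenius-orthonormal basis of this space.

Let $W$ be a basis element with eigenvalues $w_j$, so that $\sum_jw_j^2=1$. Then $n\tr(WZ)$ is
distributed as $\sum_{i\le n}\sum_{j\le p}w_j(\xi_{ij}^2-1)$, with independent standard normal
$\xi_{ij}$. For $|u|\le1/4$, we have $\E e^{u(\xi^2-1)}=e^{-u}(1-2u)^{-1/2}\le e^{2u^2}$. With
$\delta=(\log n/n)^{1/2}\le1/4$, this gives $\E e^{\pm\delta n\tr(WZ)}\le e^{2n\delta^2}$, and
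Markov's inequality gives
\[
  P\{|\tr(WZ)|>4\delta\}\le2e^{-2n\delta^2}=2/n^2 .
\]
Let $\mathcal E$ be the event that $|\tr(WZ)|\le4\delta$ for all basis elements of all candidates.
There are at most $C$ of them, so $P(\mathcal E)\ge1-C/n^2$. On $\mathcal E$, expanding $B$ in the
basis and using Lemma~\ref{lem:errors}, we obtain
\[
  |\tr(BZ)|\le C\delta\Vert B\Vert_F\le C\delta(\sqrt R+R)\le\eta R+C\delta^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref*{lem:mean}}

\begin{proof}
Let $U=\bar\Omega^{-1/2}\Omega\,\bar\Omega^{-1/2}$ and $H=\E_QU^{-1}-I$. Since $\E_QU=I$, we have
$H=\E_Q(U+U^{-1}-2I)\succeq0$.

Let $\Sigma=\diag(\Phi,D)$ be the joint covariance of the factors and residuals, and let
$\bar\Sigma=\E_Q\Sigma$. The map $(f,e)\mapsto Af+e$ sends $\Norm(0,\Sigma)$ to $\Norm(0,\Omega)$
and $\Norm(0,\bar\Sigma)$ to $\Norm(0,\bar\Omega)$. We apply the data-processing inequality in both
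directions. The log-determinants cancel in the sum, and~\eqref{eq:moments} gives
\begin{align*}
  \tr H&=2\,\E_Q\{\kl(\Omega,\bar\Omega)+\kl(\bar\Omega,\Omega)\}
  \le2\,\E_Q\{\kl(\Sigma,\bar\Sigma)+\kl(\bar\Sigma,\Sigma)\}\\
  &=\tr(\bar\Sigma\,\E_Q\Sigma^{-1}-I)
  =\frac{K(K+1)}{\nu_K+\alpha n-K-1}+\sum_h\frac{p_h}{a+\alpha np_h/2-1}\le\frac Cn .
\end{align*}

With $Y=\bar\Omega^{-1/2}\Omega_*\bar\Omega^{-1/2}$, the definition of $R$ gives
\[
  2\{\E_QR(\Omega)-R(\bar\Omega)\}=\tr(HY)+\E_Q\log|U| .
\]
The matrix $Y$ has the same eigenvalues as $I+B(\bar\Omega)$. By Lemma~\ref{lem:errors} they are at
most $2+4R(\bar\Omega)$, so the first term lies between $0$ and $\{2+4R(\bar\Omega)\}\tr H$. The
second term lies between $-\tr H$ and $0$, because $\tr(I-U^{-1})\le\log|U|\le\tr(U-I)$.
\end{proof}

\subsection{Proof of Lemma~\ref*{lem:prior}}

\begin{proof}
Let $\Pi'$ be the prior with $c$ replaced by $c/2$. The lower bound holds because,
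by~\eqref{eq:density},
\[
  0\le\KL(Q\Vert\Pi')=\KL(Q\Vert\Pi)-\frac c4\E_Q\tr(\Phi^{-1})+\frac{K\nu_K}2\log2 .
\]

For the upper bound, it suffices to treat each factor of $Q$. Such a factor has the form
$Q_1=\IW_k(\nu+t,\Psi)$, with prior $\Pi_1=\IW_k(\nu,\Psi_0)$ and $\alpha n\le t\le np$. Put
$G_0=(\Psi-\Psi_0)/t$. By~\eqref{eq:moments}, $G_0$ is within $C/t$ of the mean of $Q_1$. Hence
every $G$ in the ball $\Vert G-G_0\Vert_F\le1/t$ has its eigenvalues in $[1/(2L),2L]$. On this ball,
the density of $\Pi_1$ is at least $1/C$, and $\kl(G_0,G)\le C/t$ by Lipschitz continuity. The
volume of the ball is at least $t^{-k(k+1)/2}/C$.

By~\eqref{eq:density}, $dQ_1/d\Pi_1$ is proportional to $e^{-t\kl(G_0,G)}$, which is at most one.
Therefore
\[
  \KL(Q_1\Vert\Pi_1)\le-\log\int e^{-t\kl(G_0,G)}\,\Pi_1(dG)\le C\log t\le C\log(np),
\]
where the second inequality follows by restricting the integral to the ball.
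\end{proof}

\subsection{Proof of Lemma~\ref*{lem:separation}}

\begin{proof}
Consider any two distinct partitions $\rho$ and $\rho'$, with covariances
$\Omega=A\Phi A^\top+D$ and $\Omega'=A'\Phi'A'^\top+D'$. Either their backgrounds differ, or they
divide the same variables into communities in different ways. After exchanging the two models if
necessary, we are in one of the following cases, where $e_j$ is the $j$th coordinate vector.
\begin{enumerate}[label=(\roman*)]
\item A variable $j$ lies in the background of $\rho'$ and in a community of $\rho$. Choose another
member $j'$ of that community, and let $u=e_j$ and $w=e_{j'}$.
\item Variables $j$ and $l$ share a community of $\rho'$ and lie in different communities of
$\rho$. Choose other members $j'$ and $l'$ of these two communities of $\rho$, and let
$u=(e_j-e_l)/\sqrt2$ and $w=(e_{j'}-e_{l'})/\sqrt2$.
\end{enumerate}
In both cases $u$ and $w$ have disjoint supports, $A'^\top u=0$, and $A^\top u=A^\top w$ is a unit
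vector. Hence $u^\top\Omega'w=0$ and $u^\top\Omega w\ge\lmin(\Phi)$.

Now apply this to $(\rho,\theta)$ and $(\rho_*,\theta_*)$, in whichever order is needed. We obtain
\[
  \min\{\lmin(\Phi),\lmin(\Phi_*)\}\le|u^\top(\Omega-\Omega_*)w|
  \le\Delta(\Omega)\,\Vert\Omega_*^{1/2}u\Vert\,\Vert\Omega_*^{1/2}w\Vert\le C\Delta(\Omega).
\]
The last step holds because $u$ and $w$ are unit vectors with at most two nonzero entries and the
entries of $\Omega_*$ are bounded. Since $\lmin(\Phi_*)>0$ is fixed, it follows that
$\min\{\lmin(\Phi),1\}\le C\min\{\Delta(\Omega),1\}$. Squaring and applying Lemma~\ref{lem:errors}
completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref*{prop:deficit}}

\begin{proof}
For (a), the scale parameters are free, so by~\eqref{eq:moments} some $Q\in\Qfam(\rho)$ has mean
$\theta$. Since $\Omega_\rho$ is linear, $\E_Q\Omega=\Omega_\rho(\theta)$. Insert this $Q$
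in~\eqref{eq:deficit} and apply the upper bounds of Lemmas~\ref{lem:noise}, \ref{lem:mean}
and~\ref{lem:prior}.

In the other direction, Lemma~\ref{lem:noise} gives
\[
  \Gamma(\rho)\ge(1-\eta)\alpha n\,\E_{Q_\rho}R(\Omega)+\KL(Q_\rho\Vert\Pi)-C\log n ,
\]
which implies (b). For (c), write $\lambda=\lmin(\Phi)$. Inserting Lemma~\ref{lem:separation} and
the lower bound of Lemma~\ref{lem:prior} in the last display, we get
\[
  \Gamma(\rho)\ge C^{-1}\,\E_{Q_\rho}\{n\min(\lambda^2,1)+\lambda^{-1}\}-C\log n .
\]
The first term in braces is at least $n^{1/3}$ when $\lambda\ge n^{-1/3}$, and the second is at
least $n^{1/3}$ otherwise. Since $\log n=o(n^{1/3})$, this proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref*{thm:selection}}

\begin{proof}
Enlarge $L$ so that $\theta_*$ is $L$-bounded, fix $\eta$ with $q'=q(1+2\eta)/(1-\eta)<1$, and work
on $\mathcal E$. By Proposition~\ref{prop:deficit}(a),
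\begin{equation}\label{eq:truth}
  \Gamma(\rho_*)\le C\log(np)=o(n^{1/3}).
\end{equation}
By part (c), every other candidate with at most $K_*+1$ communities has a strictly larger deficit.
In particular, $\Gamma_{K_*}<\Gamma_{K_*-1}$, and $\Gamma_{K_*}<\Gamma_{K_*+1}$ if $\Fam_{K_*+1}$
is not empty.

It remains to exclude a stop at $1\le K<K_*$. Part (b) gives
$(1-\eta)\alpha n\mu_{K-1}\le\Gamma_{K-1}+C\log n$. By (B) and part (a),
\[
  \Gamma_K\le(1+2\eta)q\,\alpha n\mu_{K-1}+C\log(np)\le q'\,\Gamma_{K-1}+C\log(np)<\Gamma_{K-1},
\]
where the last step uses $\Gamma_{K-1}\ge n^{1/3}/C$ from part (c). The deficits therefore decrease
strictly up to $K_*$, the search stops as claimed, and it returns $\rho_*$.
\end{proof}

\subsection{Proof of Theorem~\ref*{thm:estimation}}

\begin{proof}
On the same event $\widehat Q=Q_{\rho_*}$, so Proposition~\ref{prop:deficit}(b)
and~\eqref{eq:truth} give $\E_{\widehat Q}R(\Omega)\le C\varepsilon_n^2$. By Lemma~\ref{lem:errors}
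and Markov's inequality,
\[
  \widehat Q\{\Delta(\Omega)>M\varepsilon_n\}
  \le\frac{72\,\E_{\widehat Q}R(\Omega)}{\min(M^2\varepsilon_n^2,1)}\le C(M^{-2}+\varepsilon_n^2).
\]
Lemma~\ref{lem:mean} gives
$R(\widehat\Omega)\le\E_{\widehat Q}R(\Omega)+C/n\le C\varepsilon_n^2$. Since $\varepsilon_n\to0$,
Lemma~\ref{lem:errors} then gives $\Delta(\widehat\Omega)\le C\varepsilon_n$.
\end{proof}

\end{document}
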